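\documentclass[11pt]{article}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\End}{\mathrm{End}}
\newcommand{\LSR}{\mathsf{LinearSwapReg}}
\newcommand{\Swap}{\mathsf{Swap}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\sa}{\mathsf a}
\newcommand{\ssb}{\mathsf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\polylog}{polylog}

\title{Linear Swap Regret Beyond the Worst-Case Convex Body}
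\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear swap regret over a convex body in $\R^d$ can be kept below $O(d\sqrt T)$, and Anagnostides, Farina, Fishelson, Luo, and Schneider (2026) showed that one particular body requires this much. We ask what the rate is on the body that a learner actually faces.

We first extend the reduction of Blum and Mansour (JMLR~'07) from the simplex to every convex body: linear swap regret is at most $O(\sqrt d)$ times external regret. The reduction is black-box, and it is oracle-efficient at the cost of a factor $\sqrt{\log d}$. It contains both the classical simplex bound and the $O(d\sqrt T)$ bound. We then determine the minimax rate, up to logarithmic factors, for every extensive-form strategy set and every horizon, with an efficient algorithm. In the other direction, high dimension alone forces no polynomial dependence on $d$: a random polytope admits linear swap regret $\sqrt T\polylog d$. Finally, we settle whether the reduction of Gordon, Greenwald, and Marks (ICML~'08), which learns the deviations online, has an optimal guarantee on each body. It does on every body of the form $\cP\times\cP$, but not in general. We exhibit a centrally symmetric polytope whose minimax linear swap regret is $\tilde\Theta(d^{1/4}\sqrt T)$, although learning its deviations costs $\tilde\Omega(d^{1/2}\sqrt T)$.
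\end{abstract}

\section{Introduction}

In online linear optimization, a learner picks strategies from a convex set $\cP\subset\R^d$ and an adversary picks linear losses. External regret compares the learner with the best fixed strategy. \emph{Linear swap regret} compares it with the best affine map $\phi:\cP\to\cP$ applied to its own play~\citep{GGM}. This stronger benchmark is the usual swap regret when $\cP$ is a simplex. Players who minimize it converge to linear correlated equilibria, one of the strongest equilibrium notions known to be tractable in extensive-form and general convex games~\citep{FP23,DFFPS}.

Two cases are well understood. On the simplex, \citet{BM} turn an external regret minimizer into a swap regret minimizer at the cost of a factor $\sqrt d$, which gives $O(\sqrt{dT\log d})$. For the worst convex body, \citet{AFFLS} proved that the rate is $\Theta(d\sqrt T)$ for large $T$. Their algorithm runs response-based approachability~\citep{BS} in John's position. Their lower bound, on a product of an $\ell_1$ ball and a cube, also shows that the reduction of \citet{GGM} is optimal in the worst case.

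These results leave open what happens on a given strategy set. Does a set with small external regret always have smaller linear swap regret than the worst case? What is the rate in a given extensive-form game? Is the simplex the easiest set of its dimension? And is minimizing linear swap regret always as hard as learning the best deviation online, which is how the algorithms above proceed?

\subsection{Our results}

We answer these four questions. Throughout, $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide polylogarithmic factors in the dimension only. Our first result is a Blum--Mansour reduction for all convex bodies.

\begin{theorem}\label{thm:i1}
Suppose that a convex body $\cP\subset\R^d$ admits external regret $\alpha\sqrt T$, in the scale-free sense of Definition~\ref{def:learner}. Then it admits linear swap regret $O(\alpha\sqrt{dT})$. Given the external regret minimizer and linear optimization oracles, $O(\alpha\sqrt{dT\log d})$ is achievable in polynomial time, including all preprocessing.
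\end{theorem}

Taking $\alpha=O(\sqrt{\log d})$ on the simplex recovers \citet{BM}. Taking $\alpha=O(\sqrt d)$, which is possible on every body, recovers the bound of \citet{AFFLS}. In between, we obtain $O(\sqrt{dT\log N})$ on every polytope with $N$ vertices. We also obtain $O(\sqrt{dT\log d})$ on every convex subset of the simplex with losses in $[0,1]^d$, such as the occupancy measures of a Markov decision process.

Our second result concerns extensive-form games. It involves two numbers that are computed by one pass over the player's decision tree. The number $\sa$ adds up over decisions and takes maxima over observations, and $\ssb$ does the reverse.

\begin{theorem}\label{thm:i2}
For every tree-form decision problem and every $T$, the minimax linear swap regret is $\tilde\Theta(\min\{T,\sqrt{\sa\ssb T}\})$. It is attained by an efficient algorithm.
\end{theorem}

For a tree with $n$ leaves, $n\le\sa\ssb\le n^2$, and $\sa\ssb=n$ when all nodes of equal depth have the same type and degree. For such trees, average regret $\epsilon$ takes $\tilde O(n/\epsilon^2)$ rounds, where the worst-case bound gives $O(n^2/\epsilon^2)$. Applied to products of a simplex and a cube, the theorem shows that the factor $\sqrt d$ in Theorem~\ref{thm:i1} is nearly optimal for every $\alpha$ between $\sqrt{\log d}$ and $\sqrt d$.

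All the rates so far are at least about $\sqrt{dT}$ once $T\ge d$. This is not a general law.

\begin{theorem}\label{thm:i3}
With high probability, a Gaussian random polytope in $\R^d$ cut out by $\lceil d\log^5d\rceil$ inequalities admits an efficient algorithm with linear swap regret $\sqrt T\polylog d$.
\end{theorem}

Finally, let $\Swap_T(\cP)$ be the minimax linear swap regret, and let $\Dev_T(\cP)$ be the minimax regret of learning the affine endomorphisms of $\cP$ online. \citet{GGM} showed that $\Swap_T\le\Dev_T$.

\begin{theorem}\label{thm:i4}
For every body of the form $\cP\times\cP$, the quantities $\sup_T\Swap_T/\sqrt T$ and $\sup_T\Dev_T/\sqrt T$ agree up to an absolute constant. However, for all large $d$ there is a centrally symmetric polytope $\cP\subset\R^d$ such that, for all $T\ge d$,
\[
\Swap_T(\cP)=\tilde\Theta(d^{1/4}\sqrt T)\qquad\text{and}\qquad\Dev_T(\cP)=\tilde\Omega(d^{1/2}\sqrt T).
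\]
The upper bound on $\Swap_T(\cP)$ is attained by an efficient algorithm.
\end{theorem}

In particular, playing two copies of a decision problem at once can be polynomially harder than playing one. For external regret it costs at most a factor of two.

\paragraph{Technical approach}
Response-based approachability lets the learner work with affine maps that do not preserve $\cP$. We may therefore replace the endomorphisms by any larger class that is easy to learn, and Theorems~\ref{thm:i1}--\ref{thm:i3} use three such classes. The first consists of arbitrary assignments of strategies to the points of a spanner. The second consists of nonnegative matrices of small total mass. The third consists of multiples of the identity plus matrices of small Frobenius norm.

The lower bound of \citet{AFFLS} forces the learner to visit many strategies and then exploits that variety. On a square, the two steps can use separate factors. In general, forcing is itself limited by the available deviations. Our separation uses a regret-matching algorithm that charges a toll for moving to an action, so that it pays only for the actions that a deviation moves \emph{to}. We then construct a polytope whose endomorphisms can depend on many vertices but have few destinations.

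\section{Preliminaries}\label{sec:prel}

The strategy set $\cP$ and the loss set $\cL$ are convex and compact. Unless stated otherwise, $\cL=\cL(\cP)$ consists of all $\ell$ with $\inp{\ell,p-p'}\le2$ for all $p,p'\in\cP$, where we identify losses that differ by a constant on $\cP$. Up to such constants, these are the affine functions $\cP\to[-1,1]$. When $0\in\cP$, this agrees within a factor of two with the normalization $|\inp{\ell,p}|\le1$.

We write $\hat p=(p,1)$, and $\br(\ell)$ for a minimizer of $\inp{\ell,\cdot}$ over $\cP$. The sets $B_1$ and $B_2$ are the unit balls of $\ell_1$ and $\ell_2$. For matrices, $\|\cdot\|$ is the spectral norm and $\inp{\cdot,\cdot}$ is the entrywise inner product. Running times count arithmetic operations and oracle calls.

\paragraph{Linear swap regret}
Let $\End(\cP)$ be the set of affine maps $\cP\to\cP$. For strategies $p_t$ and losses $\ell_t$,
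\[
\LSR_T=\max_{\phi\in\End(\cP)}\sum_{t=1}^T\inp{\ell_t,p_t-\phi(p_t)}.
\]
Its minimax value is $\Swap_T(\cP)$.

\paragraph{Learning the deviations}
In this auxiliary game, the learner picks $\phi_t\in\End(\cP)$, and then the adversary picks $x_t\in\cP$ and $\ell_t\in\cL$. The regret is $\max_{\phi\in\End(\cP)}\sum_t\inp{\ell_t,\phi_t(x_t)-\phi(x_t)}$, and its minimax value is $\Dev_T(\cP)$. Playing a fixed point $p_t=x_t$ of $\phi_t$ shows that $\Swap_T(\cP)\le\Dev_T(\cP)$.

\paragraph{External regret}
For centrally symmetric $\cL$, let $\|\cdot\|_\cL$ be the norm on its span with unit ball $\cL$.

\begin{definition}\label{def:learner}
An \emph{$\alpha$-learner} outputs points $y_t\in\cP$ such that $\sum_t\inp{g_t,y_t-y}\le\alpha(\sum_t\|g_t\|_\cL^2)^{1/2}$ for every finite sequence $(g_t)$ in the span of $\cL$ and every $y\in\cP$.
\end{definition}

A $1$-strongly convex regularizer with range $R$ gives an $O(\sqrt R)$-learner~\citep{OP}. Thus $\alpha=O(\sqrt{\log N})$ for a polytope with $N$ vertices, and $\alpha=O(\sqrt d)$ for every body by John's theorem. The scale-free form is a mild requirement, as we explain after Theorem~\ref{thm:reduction}.

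\section{Reducing linear swap regret to external regret}\label{sec:reduction}

This section proves Theorem~\ref{thm:i1}. Proofs omitted from this and later sections are in Appendix~\ref{sec:proofs}.

\subsection{Response-based approachability with improper deviations}

Let $\phi_t$ be any affine map, which need not preserve $\cP$. The \emph{response step} for $\phi_t$ computes a saddle point $(p_t,\ell_t^*)$ of
\[
\min_{p\in\cP}\max_{\ell\in\cL}\ \inp{\ell,p-\phi_t(p)}
\]
and sets $q_t=\br(\ell_t^*)$. After playing $p_t$ and observing $\ell_t$, we define a linear functional on affine maps by
\[
\Lambda_t(\psi)=\inp{\ell_t,\psi(p_t)}-\inp{\ell_t^*,\psi(q_t)}.
\]

\begin{lemma}\label{lem:response}
For every $\phi\in\End(\cP)$, we have $\inp{\ell_t,p_t-\phi(p_t)}\le\Lambda_t(\phi_t)-\Lambda_t(\phi)$.
\end{lemma}

This is the invariant of \citet{BS} and \citet{AFFLS}, separated from their Euclidean potential. \citet{FPe} obtain a similar reduction to improper learning through multicalibration. What remains is to choose the maps $\phi_t$.

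\subsection{A Blum--Mansour reduction via spanners}

\citet{BM} run one learner for each vertex of the simplex, whose task is to learn the image of that vertex. A general body has too many extreme points for this, and $d+1$ of them can leave other points with large affine coordinates. We use a slightly redundant list $z_1,\dots,z_k\in\cP$ whose affine hull is $\R^d$. Define
\[
V=\sum_{i=1}^k\hat z_i\hat z_i^\top,\qquad c_i(p)=\hat z_i^\top V^{-1}\hat p.
\]
Then $\sum_ic_i(p)\hat z_i=\hat p$, so every affine map $\phi$ satisfies
\begin{equation}\label{eq:interp}
\phi(p)=\sum_ic_i(p)\phi(z_i).
\end{equation}
Algorithm~\ref{alg:bm} learns the images $\phi(z_i)$ independently. It ignores the affine relations among them, as well as the requirement that the resulting map preserve $\cP$. Lemma~\ref{lem:response} makes both omissions harmless.

\begin{algorithm}[ht]
\caption{Blum--Mansour reduction on a convex body}\label{alg:bm}
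\DontPrintSemicolon
\KwIn{An initial list $z_1,\dots,z_k\in\cP$ and an $\alpha$-learner}
Start one copy of the learner for each $z_i$\;
\For{$t=1$ \KwTo $T$}{
 Let $y_{t,i}$ be the output of copy $i$, and set $\phi_t(p)=\sum_ic_i(p)y_{t,i}$\;
 Compute $p_t,\ell_t^*,q_t$ by the response step for $\phi_t$\;
 \If{$\|c(z)\|_2>1$ for some $z\in\{p_t,q_t\}$}{
  Append $z$ to the list, start a new copy, update $c$, and restart round $t$\;}
 \textbf{Play} $p_t$ and \textbf{observe} $\ell_t$\;
 Give copy $i$ the loss $g_{t,i}=c_i(p_t)\ell_t-c_i(q_t)\ell_t^*$\;
}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let $\cP\subset\R^d$ be a convex body and let $\cL$ be any centrally symmetric loss set. Algorithm~\ref{alg:bm} guarantees
\[
\LSR_T\le2\alpha\sqrt{kT},
\]
where $k$ is the final length of the list. There is an initial list for which $k=2(d+1)$. An initial list for which $k=O(d\log(d+1))$ can be found with polynomially many calls to a linear optimization oracle for $\cP$.
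\end{theorem}

As in \citet{AFFLS}, a round solves one bilinear game, and a duality gap of $\epsilon$ adds $\epsilon$ to Lemma~\ref{lem:response}. There are at most $k$ restarts in total. On the simplex, with the vertices as the list, we can take $p_t$ to be a fixed point of $\phi_t$ and $\ell_t^*=0$. This is exactly the reduction of \citet{BM}.

A learner that only guarantees regret $\alpha\sqrt t$ after $t$ losses from $\cL$ also suffices. For each $i$, run a separate copy for each dyadic range of $\|g_{t,i}\|_\cL$ in $[1/d,2]$, and one for all smaller norms. By Cauchy--Schwarz, this costs a further factor $O(\sqrt{\log d})$.

\section{Tight rates for extensive-form games}\label{sec:trees}

A \emph{tree-form decision problem} is a rooted tree with $n\ge2$ leaves. At a decision node the player picks a child, and at an observation node the environment does. A pure strategy is identified with the indicator vector of the leaves that it does not rule out, and $\cP\subset\R^n$ is the convex hull of these vectors. It has the form $\{p\ge0:Cp=c\}$~\citep{vS}.

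We assume that every internal node has at least two children, and that no child of an observation node is a leaf. Deleting such leaves and contracting nodes with one child only changes $\cP$ by an affine isomorphism. Set $\sa=\ssb=1$ at the leaves, and recursively, with $v$ ranging over the children of a node,
\[
(\sa,\ssb)=
\begin{cases}
\big(\sum_v\sa_v,\ \max_v\ssb_v\big)&\text{at a decision node},\\
\big(\max_v\sa_v,\ \sum_v\ssb_v\big)&\text{at an observation node}.
\end{cases}
\]
We write $\sa$ and $\ssb$ for the values at the root.

\begin{theorem}\label{thm:trees}
For every tree-form decision problem and every $T\ge1$,
\[
\Omega\left(\frac{\min\{T,\sqrt{\sa\ssb T}\}}{\log^2\sa}\right)\le\Swap_T(\cP)\le O\left(\min\{T,\sqrt{\sa\ssb T\log n}\}\right).
\]
\end{theorem}

\subsection{Polytopes in standard form}

The upper bound needs no description of $\End(\cP)$, and it holds well beyond trees.

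\begin{proposition}\label{prop:standard}
Let $\cP=\{p\in\R^n_{\ge0}:Cp=c\}$, where $n\ge2$ and every coordinate has maximum $1$ on $\cP$. Suppose that some $\bar p\in\cP$ has all coordinates at least $1/\sa$, and that $\|p\|_1\le\ssb$ on $\cP$. Then an efficient algorithm guarantees $\LSR_T\le O(\sqrt{\sa\ssb T\log n})$.
\end{proposition}

The reason is that every endomorphism is given by a nonnegative matrix whose entries sum to at most $\sa\ssb$. We learn this matrix by multiplicative updates and apply Lemma~\ref{lem:response}. For example, the $k\times k$ doubly stochastic matrices have $\sa=\ssb=k$. Their regret is therefore $O(k\sqrt{T\log k})$, where the worst-case bound is $O(k^2\sqrt T)$.

\subsection{A matching lower bound}

A tree need not have a spare factor in which to force the learner to move. The next lemma does the forcing and the exploiting with a single deviation.

Call $x_1,\dots,x_K\in\cP$ \emph{distinguishable} if an affine map $\pi$ from $\cP$ to the simplex in $\R^K$ satisfies $\pi(x_v)=e_v$ for all $v$. When $\cP=-\cP$, we also allow a linear map $\pi:\cP\to B_1$ with this property. A subfamily of a distinguishable family is distinguishable, by merging or dropping coordinates.

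\begin{lemma}\label{lem:lower}
Suppose that $\cP$ has $2k-1$ distinguishable points, where $k=2^h\ge2$. Let $\xi_1,\dots,\xi_m$ be independent, mean-zero, random affine functions $\cP\to[-1,1]$, and let $\omega=\E\max_{p\in\cP}\sum_s\xi_s(p)$. For $T\ge km$, an oblivious adversary forces $\E[\LSR_T]\ge\Omega(k\omega/h^2)$.
\end{lemma}

The deviation is a random walk on a binary tree whose arcs are open at random. As the adversary reveals closed arcs, the expected walk is steered to one leaf after another. The losses solve a Poisson equation for this walk, which makes the expected regret the same for every strategy. A tree-form polytope has $\sa$ distinguishable points and projects onto a cube of dimension $\ssb$, so the lemma gives the lower bound in Theorem~\ref{thm:trees}.

\section{A polytope with nearly dimension-free regret}\label{sec:random}

Let $N=\lceil d\log^5d\rceil$, let $G\in\R^{N\times d}$ have independent standard Gaussian entries, and set
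\[
\cP_G=\{p\in\R^d:Gp\ge-\one\}.
\]
In every basis, the identity has Frobenius norm $\sqrt d$. On $\cP_G$, it is essentially the only reason for an endomorphism to be large.

\begin{lemma}\label{lem:rigid}
With probability $1-o(1)$, the following hold. The set $\cP_G$ is a convex body contained in $B_2$. Every $\ell\in\cL(\cP_G)$ has $\|\ell\|_2\le\polylog d$. Every $\phi\in\End(\cP_G)$ can be written as
\[
\phi(p)=\lambda p+Mp+v\qquad\text{with}\qquad|\lambda|+\|M\|_F+\|v\|_2\le\polylog d.
\]
\end{lemma}

To deduce Theorem~\ref{thm:i3}, run online gradient descent on the triple $(\lambda,M,v)$ with the losses $\Lambda_t$, starting at zero with step size $1/\sqrt T$. The comparators and the gradients have norm at most $\polylog d$. Lemma~\ref{lem:response} then gives $\LSR_T\le\sqrt T\polylog d$.

\section{Is it necessary to learn the deviations?}\label{sec:ggm}

We now prove Theorem~\ref{thm:i4}. Let $\sigma(\cP)=\sup_T\Swap_T(\cP)/\sqrt T$ and $\delta(\cP)=\sup_T\Dev_T(\cP)/\sqrt T$. The first half of the theorem extends the two-factor argument of \citet{AFFLS} to every square.

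\begin{proposition}\label{prop:square}
For every convex body $\cP$, we have $\frac1{12}\delta(\cP)\le\sigma(\cP\times\cP)\le\delta(\cP\times\cP)\le12\,\delta(\cP)$.
\end{proposition}

To beat $\Dev_T$, a learner must use the fact that it chooses the points to which the deviation is applied. We first do this on the simplex.

\subsection{Regret matching with tolls}

Define the \emph{capacity} of a square matrix $Q$ by
\[
\capa(Q)=\sum_j\max_{i\ne j}|Q_{ij}|.
\]
If $Q$ represents a swap function, this is the number of distinct actions to which other actions are moved. The set of actions that are moved can be arbitrary.

Algorithm~\ref{alg:toll} is regret matching with an exponential potential~\citep{HM,CL}, with two changes. Each source $i$ has its own temperature $\theta_i$. In addition, $X_{ij}$ records the regret for moving from $i$ to $j$ minus a toll for entering $j$. The second-order cost of learning at an action is proportional to the flow out of it. At stationarity this equals the flow into it, so the tolls cover that cost.

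\begin{algorithm}[ht]
\caption{Regret matching with tolls}\label{alg:toll}
\DontPrintSemicolon
\KwIn{Horizon $T$ and number of actions $N\ge2$}
Set $\Gamma=\log(12N^2)$, $\theta_i=e^{-\Gamma}\sqrt T$, and $X_{ij}=0$ for $i\ne j$\;
At all times, let $w$ be the stationary distribution of the continuous-time chain with rates $r_{ij}=e^{X_{ij}/\theta_i}$, and let $\lambda_i=w_i/\theta_i$\;
\For{$t=1$ \KwTo $T$}{
 \While{$\lambda_k=\max_i\lambda_i$ exceeds $1/5$}{
  Simultaneously set $X_{ik}\gets X_{ik}-w_i/\lambda_k$ for all $i\ne k$ and $\theta_k\gets(3/2)^{1/\Gamma}\theta_k$\;}
 \textbf{Play} $w_t=w$ and \textbf{observe} $\ell_t\in[0,1]^N$\;
 Simultaneously set $X_{ij}\gets X_{ij}+w_i(\ell_{t,i}-\ell_{t,j}-5\lambda_j)$ for all $i\ne j$ and $\theta_i\gets e^{\lambda_i^2/\Gamma}\theta_i$ for all $i$\;
}
\end{algorithm}

\begin{theorem}\label{thm:toll}
Algorithm~\ref{alg:toll} runs its inner loop at most $5N\Gamma^2$ times in total. Simultaneously for all row-stochastic matrices $Q$, it guarantees
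\[
\sum_{t=1}^T\sum_{i,j}w_{t,i}Q_{ij}(\ell_{t,i}-\ell_{t,j})\le\sqrt T+33\,\Gamma\sqrt{\capa(Q)\,T}.
\]
\end{theorem}

For comparison, consider a swap function that sends an arbitrary half of the actions to one action. The comparator-adaptive bounds of \citet{LSZ} and \citet{HLLZ} are $\tilde O(\sqrt{NT})$ for it, while Theorem~\ref{thm:toll} gives $O(\sqrt T\log N)$.

\subsection{A polynomial separation}

Let $U$ be Haar distributed on $SO(d)$, and let
\[
\cP_U=\conv(B_1\cup UB_1).
\]
Let $v_1,\dots,v_{2d}$ be the columns of $[\,I\ \ U\,]$, and let $\mathcal X=\{0,\pm v_1,\dots,\pm v_{2d}\}$.

\begin{lemma}\label{lem:capacity}
With probability $1-o(1)$, for every $\phi\in\End(\cP_U)$ there is a row-stochastic matrix $K$ indexed by $\mathcal X$ such that $\capa(K)=O(\sqrt d\log d)$ and
\[
\tfrac12(x+\phi(x))=\sum_{y\in\mathcal X}K_{xy}\,y\qquad\text{for all }x\in\mathcal X.
\]
\end{lemma}

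Running Algorithm~\ref{alg:toll} on $\mathcal X$ gives the upper bound below, and Lemma~\ref{lem:lower} nearly matches it.

\begin{theorem}\label{thm:separation}
With probability $1-o(1)$, we have $\Swap_T(\cP_U)\le O(d^{1/4}\sqrt T\log^{3/2}d)$ for all $T$, and for all $T\ge d$,
\[
\Swap_T(\cP_U)\ge\Omega\left(\frac{d^{1/4}\sqrt T}{\log^{9/4}d}\right),\qquad
\Dev_T(\cP_U)\ge\Omega\left(\sqrt{\frac{dT}{\log d}}\right).
\]
\end{theorem}

\section{Conclusions and future research}

On every convex body, linear swap regret costs at most about $\sqrt d$ times external regret. We determined the rate for all extensive-form strategy sets, and showed that neither the dimension nor the complexity of learning the deviations determines it in general.

Our results do not give a formula for $\Swap_T(\cP)$ on every body, and our matching bounds leave logarithmic gaps. It is open how large the ratio $\delta(\cP)/\sigma(\cP)$ can be, and whether a centrally symmetric body can have polylogarithmic $\sigma(\cP)$. It would also be useful to have a version of Algorithm~\ref{alg:toll} that is efficient when the vertices are given only implicitly.

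\appendix

\section{Further related work}

Efficient linear swap regret minimization was first achieved for extensive-form games by \citet{FP23}, with a faster algorithm by \citet{ZFS}, and for general convex sets by \citet{DFFPS}. \citet{Fujii} gives nearly matching bounds for Bayesian games with a fixed prior. Theorem~\ref{thm:trees} treats all trees and all bounded losses.

Some earlier algorithms control $\Phi$-regret without learning $\Phi$. The reductions of \citet{DDFG} and \citet{PR} handle all swap functions, in a number of rounds exponential in $1/\epsilon$. Gradient descent handles proximal deviations~\citep{CDLWZ}. Theorem~\ref{thm:separation} gives a polynomial separation at the $\sqrt T$ scale, for the full class of affine endomorphisms and the full loss set.

Several of our tools have earlier sources. The lists in Section~\ref{sec:reduction} are volumetric spanners~\citep{HK}, and the exchange argument for their size is from \citet{BMV}. Proposition~\ref{prop:standard} uses the Prod update~\citep{CMS}, and on a tree $\bar p$ is a balanced strategy of the kind used for exploration~\citep{BJMY}. Traversing a tree from left to right is the pattern of the lower bounds of \citet{DDFG} and \citet{PR}. Offsetting a learner's cost by a deliberately introduced negative term is familiar from \citet{ALNS}. The idea that random polytopes have few bounded operators goes back to \citet{Gluskin} and \citet{Szarek}. Lemmas~\ref{lem:rigid} and~\ref{lem:capacity} are estimates of this kind, in the norms that the algorithms need.

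\section{Omitted proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:reduction}}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
The saddle point property gives
\[
\inp{\ell_t,p_t-\phi_t(p_t)}\le\inp{\ell_t^*,p_t-\phi_t(p_t)}\le\inp{\ell_t^*,q_t-\phi_t(q_t)},
\]
that is, $\Lambda_t(\mathrm{id})\le\Lambda_t(\phi_t)$. Since $q_t$ is a best response and $\phi(q_t)\in\cP$, we have $\inp{\ell_t^*,q_t-\phi(q_t)}\le0$. Hence $\inp{\ell_t,p_t-\phi(p_t)}\le\Lambda_t(\mathrm{id})-\Lambda_t(\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $\phi\in\End(\cP)$. By Lemma~\ref{lem:response} and \eqref{eq:interp}, applied with the list in force when $p_t$ is played,
\[
\inp{\ell_t,p_t-\phi(p_t)}\le\sum_i\inp{g_{t,i},y_{t,i}-\phi(z_i)}.
\]
The comparator $\phi(z_i)\in\cP$ of copy $i$ does not change when the list grows. Also, $\sum_i\|g_{t,i}\|_\cL^2\le2\|c(p_t)\|_2^2+2\|c(q_t)\|_2^2\le4$. Set $g_{t,i}=0$ before copy $i$ starts. Then Cauchy--Schwarz gives
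\[
\LSR_T\le\alpha\sum_{i=1}^k\Big(\sum_t\|g_{t,i}\|_\cL^2\Big)^{1/2}\le2\alpha\sqrt{kT}.
\]

It remains to bound $k$. Let $D=d+1$ and $\tau(p)=\|c(p)\|_2^2=\hat p^\top V^{-1}\hat p$. First take a list of length $2D$ that maximizes $\det V$. Replacing $z_i$ by $p\in\cP$ multiplies the determinant by $(1+\tau(p))(1-\tau(z_i))+c_i(p)^2$, so this number is at most $1$. Sum over $i$ and use $\sum_i\tau(z_i)=D$. This gives $(1+\tau(p))D+\tau(p)\le2D$. Hence $\tau(p)\le1$, and the list never grows.

For the efficient version, \citet{AK} compute with $O(D^2\log D)$ oracle calls points $z_1,\dots,z_D\in\cP$ such that every $\hat p$, $p\in\cP$, has coordinates in $[-2,2]$ in the basis $\hat z_1,\dots,\hat z_D$. In this basis, $\det V$ starts at $1$. Appending $z$ multiplies it by $1+\tau(z)>2$. Therefore $2^{k-D}\le\det V\le(\tr V/D)^D\le(4k)^D$, and $k=O(D\log D)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:trees}}

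\begin{proof}[Proof of Proposition~\ref{prop:standard}]
By linear programming duality, every affine function $f$ agrees on $\cP$ with $\inp{u,\cdot}+\min_\cP f$ for an efficiently computable $u\ge0$. After shifting and halving the losses, we may thus use the loss set
\[
\cL_+=\{\ell\ge0:\inp{\ell,p}\le1\text{ for all }p\in\cP\}\subseteq[0,1]^n.
\]
Applying the same fact to the coordinates of $\phi\in\End(\cP)$ gives $\phi(p)=M\hat p$ with $M\ge0$. Each entry of $M$ is at most $1$, since each coordinate has maximum $1$. Moreover,
\[
\sum_{i,j}M_{ij}\le\sa\,\|\phi(\bar p)\|_1\le\sa\ssb.
\]

Let $\eta=\sqrt{\sa\ssb\log n/T}$. If $\eta>1/2$ the claim is trivial. Otherwise, use the response step for $\phi_t(p)=M_t\hat p$, where all entries of $M_1$ equal $1/(n^2+n)$ and
\[
M_{t+1,ij}=M_{t,ij}(1-\eta H_{t,ij}),\qquad H_t=\ell_t\hat p_t^\top-\ell_t^*\hat q_t^\top.
\]
The entries of $H_t$ lie in $[-1,1]$, and $\Lambda_t(\phi_t)-\Lambda_t(\phi)=\inp{H_t,M_t-M}$. Also,
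\[
\sum_{i,j}M_{ij}H_{t,ij}^2\le\sum_{i,j}M_{ij}|H_{t,ij}|\le\inp{\ell_t,\phi(p_t)}+\inp{\ell_t^*,\phi(q_t)}\le2.
\]
Let $D_t=\sum_{i,j}\big(M_{ij}\log(M_{ij}/M_{t,ij})-M_{ij}+M_{t,ij}\big)\ge0$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
\[
D_{t+1}-D_t\le-\eta\inp{H_t,M_t-M}+2\eta^2.
\]
Finally, $D_1\le1+\sa\ssb\log(n^2+n)$. By Lemma~\ref{lem:response}, the regret is at most $D_1/\eta+2\eta T=O(\sqrt{\sa\ssb T\log n})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Index the distinguishable points $x_v$ by the nodes of a complete binary tree with depth $h$ and root $o$. Let $\epsilon=1/(10h)$ and $\rho=1/(120h^2)$.

\emph{The deviation.} Independently, open each downward arc with probability $\epsilon$ and each upward arc with probability $4\epsilon$. Let $W$ be the stochastic matrix that follows each open outgoing arc with probability $1/3$ and otherwise stays in place.

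Split the first $km$ rounds into $k$ phases of length $m$, one for each leaf from left to right. Later losses are zero. Each phase uses an independent copy of $(\xi_1,\dots,\xi_m)$, and we write $\xi_t$ for the function of round $t$. For a leaf $v$, let $y_v\in\cP$ maximize the sum of the $\xi_t$ in its phase. For other nodes, let $y_v=x_o$. Define
\[
\phi(p)=\frac{7\rho}8x_o+\sum_v\pi_v(p)\Big((1-\rho)\sum_{v'}W_{vv'}x_{v'}+\frac\rho8y_v\Big).
\]
For either kind of map $\pi$, this is an endomorphism. It satisfies $\pi(\phi(p))=\frac{7\rho}8e_o+K^\top\pi(p)$, where $K_{vv'}=(1-\rho)W_{vv'}+\frac\rho8\pi_{v'}(y_v)$. Every row of $K$ has $\ell_1$ norm at most $1-7\rho/8$.

\emph{The losses.} At the start of the phase of leaf $v$, reveal the status of the upward arcs on the path from $o$ to $v$. Also reveal the arcs that leave this path toward a left child. Let $\mathcal E_v$ be the event that all these arcs are closed. It has probability at least $1-5\epsilon h=1/2$.

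For a round $t$ of this phase, let $\E_t$ condition on the arcs revealed so far, on $(\xi_s)_{s<t}$, and on the learner's randomness. Set
\[
\beta_t=\E_t\,\xi_t(y_v),\qquad f_t=\frac\rho8(I-\E_tK)^{-1}e_v,\qquad u_t(p)=\frac12\big(\xi_t(p)+\beta_t\inp{f_t,\pi(p)}\big).
\]
The loss is $-u_t$. It is admissible because $|\beta_t|\le1$ and $\|f_t\|_\infty\le1/7$, and it does not depend on the learner's play.

Under $\E_t$, the strategy $p_t$ is fixed. The function $\xi_t$ has mean zero and is independent of $W$ and of $y_{v'}$ for $v'\ne v$. Hence
\begin{align}
2\,\E_t[u_t(\phi(p_t))-u_t(p_t)]
&=\beta_t\Big(\frac\rho8\pi_v(p_t)+\frac{7\rho}8f_t(o)+\pi(p_t)^\top(\E_tK-I)f_t\Big)\notag\\
&=\frac{7\rho}8\beta_tf_t(o).\label{eq:neutral}
\end{align}
We have $\beta_t\ge0$. Indeed, let $y'$ maximize the sum of the phase with $\xi_t$ left out. Comparing the two maximizers gives $\xi_t(y_v)\ge\xi_t(y')$, and $\E_t\xi_t(y')=0$. Moreover, $\beta_t$ is independent of $\mathcal E_v$, and $\sum_t\E\beta_t=k\omega$.

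\emph{Bounding $f_t(o)$.} Let $f=\frac\rho8(I-(1-\rho)\E_tW)^{-1}e_v$, whose entries lie in $[0,1/8]$. The resolvent identity gives
\[
\|f_t-f\|_\infty\le\frac8{7\rho}\cdot\frac\rho8\cdot\frac18=\frac1{56}.
\]
On $\mathcal E_v$, consider the Markov chain $\E_tW$ started at $o$. It never moves up the path or enters a subtree to the left of the path, and $v$ is absorbing. All other arcs that it meets are unrevealed. It follows them with probability $\epsilon/3$ downward and $4\epsilon/3$ upward.

Give a node the potential $2i+j$, where $j$ is its distance to the path and $i$ is the distance to $v$ from the nearest path node. Before absorption, the expected change is at most $-2\epsilon/3+\epsilon/3$ on the path, and at most $-4\epsilon/3+2\epsilon/3$ off it. The potential starts at $2h$, so the hitting time $\tau$ of $v$ has mean at most $6h/\epsilon=60h^2$. Therefore, on $\mathcal E_v$,
\[
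f(o)=\tfrac18\E(1-\rho)^\tau\ge\tfrac18(1-60h^2\rho)=\tfrac1{16}.
\]
It follows that $\E[\beta_tf_t(o)]\ge(\frac1{32}-\frac1{56})\E\beta_t$. Summing \eqref{eq:neutral} gives expected regret $\Omega(\rho k\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
At each decision node, let $\bar p$ pick child $v$ with probability proportional to $\sa_v$. By induction, all coordinates of $\bar p$ are at least $1/\sa$, and $\|p\|_1\le\ssb$ on $\cP$. Proposition~\ref{prop:standard} gives the upper bound.

For the lower bound, descend from the root, keeping all children of a decision node and one child of largest $\sa$ at an observation node. This reaches $\sa$ leaves. Every pure strategy contains exactly one of them, and each is contained in some pure strategy. So $\cP$ has $\sa$ distinguishable points.

Next, the polytope at every internal node has a coordinate projection onto $[0,1]^\ssb$. At an observation node this follows by taking products, since the children are internal. At a decision node with $\ssb\ge2$, use a child of largest $\ssb$. At a decision node with $\ssb=1$, any leaf coordinate takes both values $0$ and $1$.

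Let $\xi_s(p)=\epsilon_s(2p_{j(s)}-1)$, where the $\epsilon_s$ are independent signs and $j(s)$ cycles through these $\ssb$ coordinates. Khintchine's inequality gives $\omega=\Omega(\min\{m,\sqrt{\ssb m}\})$. Let $k$ be the largest power of two with $2k-1\le\sa$ and $k\le T$, and let $m=\lfloor T/k\rfloor$. Then $k\omega=\Omega(\min\{T,\sqrt{\sa\ssb T}\})$. If $k\ge2$, apply Lemma~\ref{lem:lower}. If $k=1$, the losses $-\xi_s$ already force expected external regret $\omega$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:random}}

Let $s=\lfloor d/\log^5d\rfloor$. Call a matrix \emph{$k$-sparse} if each row and each column has at most $k$ nonzero entries.

\begin{lemma}\label{lem:chaos}
With probability $1-o(1)$, every $(s+1)$-sparse $S\in\R^{N\times N}$ with $\tr S=0$ and every $M\in\R^{d\times d}$ satisfy
\[
\|SG-GM\|_F^2\ge\tfrac12\big(d\|S\|_F^2+N\|M\|_F^2\big).
\]
\end{lemma}

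\begin{proof}
For a set $\mathcal A$ of linear operators, let $J(\mathcal A)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\epsilon)}\,d\epsilon$, with covering numbers in the spectral norm. We use the following consequence of \citet[Theorem~3.1]{KMR}. If $\mathcal A=-\mathcal A$, all its elements have Frobenius norm $1$, and $g$ is a standard Gaussian vector, then
\[
\E\sup_{A\in\mathcal A}\big|\|Ag\|_2^2-1\big|=O\big(J(\mathcal A)+J(\mathcal A)^2\big).
\]
We have $\E\|SG-GM\|_F^2=d\|S\|_F^2+N\|M\|_F^2-2\tr S\tr M$. So the bound applies to the set $\mathcal A$ of operators $G\mapsto SG-GM$ with $S$ as in the statement and $d\|S\|_F^2+N\|M\|_F^2=1$. It suffices to show that $J(\mathcal A)=o(1)$.

Let $\mathcal S_k$ be the set of $k$-sparse $N\times N$ matrices of Frobenius norm at most $1$. Take $S\in\mathcal S_k$ and $1/N\le\epsilon\le1$. Deleting the entries of magnitude below $\epsilon/k$ moves $S$ by at most $\epsilon$ in spectral norm. Following \citet{AM}, keep each remaining entry independently with probability $\min\{1,mS_{ij}^2\}$, and divide it by this probability. The errors are centered, with variance at most $1/m$ and magnitude at most $k/(m\epsilon)$. By the matrix Bernstein inequality~\citep{Ver}, the error matrix has expected spectral norm
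\[
O\Big(\sqrt{k\log N/m}+k\log N/(m\epsilon)\Big).
\]
This is at most $\epsilon$ for some $m=O(k\log N/\epsilon^2)$. At most $m$ entries are kept in expectation. By Markov's inequality, some matrix with at most $3m$ nonzero entries is within $4\epsilon$ of $S$. Its entries have magnitude at most $5$. Rounding them to multiples of $\epsilon/N$ shows that $\log\mathcal N(\mathcal S_k,5\epsilon)=O(k\log^2N/\epsilon^2)$.

For smaller $\epsilon$ we use the volumetric bound $N^2\log(3/\epsilon)$. Together these give $J(\mathcal S_k)=O(\sqrt k\log^2N)$. The operator $G\mapsto SG-GM$ has norm at most $\|S\|+\|M\|$, and a $d\times d$ matrix is $d$-sparse. Thus
\[
J(\mathcal A)=O\big(J(\mathcal S_{s+1})/\sqrt d+J(\mathcal S_d)/\sqrt N\big)=O(1/\sqrt{\log d}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Write $x\lessapprox y$ for $x\le y\polylog d$. With probability $1-o(1)$, Lemma~\ref{lem:chaos} holds together with three standard facts~\citep{Ver}:
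\begin{enumerate}
\item $\|G\|\le2\sqrt N$.
\item Every unit vector $x$ has $\min_i(Gx)_i\le-1$. This is uniform convergence for halfspaces, as $N/d\to\infty$.
\item $\|G^\top u\|_2\ge\frac12\sqrt d\|u\|_2$ whenever $u$ has at most $s$ nonzero entries. This is the restricted isometry property, as $s\log N=o(d)$.
\end{enumerate}
The second fact gives $\cP_G\subseteq B_2$, and $0$ is an interior point. For any $u\in\R^N$, the part outside its $s$ largest coordinates has Euclidean norm at most $\|u\|_1/\sqrt s$. The first and third facts then give
\begin{equation}\label{eq:flat}
\sqrt d\,\|u\|_2\lessapprox\|G^\top u\|_2+\|u\|_1.
\end{equation}

Let $\ell\in\cL(\cP_G)$. By duality there are $u,u'\ge0$ with $G^\top u=\ell$, $G^\top u'=-\ell$, and $\|u+u'\|_1\le2$. By \eqref{eq:flat},
\[
\|\ell\|_2\le2\sqrt N\|u\|_2\le2\sqrt N\|u+u'\|_2\lessapprox1.
\]

Now let $\phi(p)=M_0p+v$ be an endomorphism. Then $\|v\|_2\le1$. Since $M_0^\top$ preserves $\cL(\cP_G)\supseteq B_2$, we have $\|M_0\|\lessapprox1$. Each coordinate of $\one+G\phi(p)$ is nonnegative on $\cP_G$. Farkas' lemma therefore gives an $N\times N$ matrix $Q\ge0$ with
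\[
QG=GM_0,\qquad Q\one\le\one+Gv.
\]
The row sums $r=Q\one$ satisfy $\|r\|_2\le3\sqrt N$. The column sums $c=Q^\top\one$ satisfy $\|c\|_1\le3N$ and $G^\top c=M_0^\top G^\top\one$. So $\|c\|_2\lessapprox\sqrt N$ by \eqref{eq:flat}.

Let $S$ keep the entries of $Q$ with $Q_{ij}>(r_i+c_j)/s$. Then $S$ is $s$-sparse, and
\[
\|Q-S\|_F^2\le\sum_{i,j}Q_{ij}\frac{r_i+c_j}s=\frac{\|r\|_2^2+\|c\|_2^2}s\lessapprox1.
\]
Set $\lambda=\tr S/N\in[0,3]$ and $M=M_0-\lambda I$. Then $(S-\lambda I)G-GM=(S-Q)G$. Lemma~\ref{lem:chaos} gives $\frac12N\|M\|_F^2\le4N\|Q-S\|_F^2$, so $\|M\|_F\lessapprox1$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:ggm}}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Label the nodes $\nu$ of a complete binary tree with $n$ levels by pairs $(x_\nu,\ell_\nu)\in\cP\times\cL(\cP)$. Independent signs $\epsilon_1,\dots,\epsilon_n$ determine a path $\nu_1,\dots,\nu_n$, where $\nu_i$ depends on the signs before $\epsilon_i$. Let
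\[
\mathfrak R_n(\cP)=\sup_{\text{labels}}\E\max_{\phi\in\End(\cP)}\sum_{i=1}^n\epsilon_i\inp{\ell_{\nu_i},\phi(x_{\nu_i})}.
\]
Then $\mathfrak R_n\le\Dev_n\le2\mathfrak R_n$. The first inequality follows by playing the losses $-\epsilon_i\ell_{\nu_i}$. The second is the sequential Rademacher bound of \citet{RST}.

Fix $x_0\in\cP$. Each of the two components of an endomorphism of $\cP\times\cP$ has the form $\psi(x,y)=\psi(x,x_0)+\psi(x_0,y)-\psi(x_0,x_0)$. Up to sign, each term is an endomorphism of $\cP$. Hence $\mathfrak R_n(\cP\times\cP)\le6\mathfrak R_n(\cP)$, which proves the last inequality of the proposition. The middle one is the reduction of \citet{GGM}.

For the first inequality, fix $n$. The expectation above is convex and continuous in each $x_\nu$. Exposed points are dense among extreme points by Straszewicz's theorem. So there are labels of value at least $\mathfrak R_n/2$ in which every $x_\nu$ is the unique minimizer of some $c_\nu\in\cL(\cP)$.

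Let $m\to\infty$ through odd integers, with $T=nm$ and $\tau=1/\log m$. Asymptotic notation may now depend on $\cP$, $n$, and the labels. Take an optimal learner on $\cP\times\cP$, with strategies $(x_t,y_t)$. Its regret on every prefix is $O(\sqrt T)$, by Theorem~\ref{thm:reduction} and because the remaining losses could be zero.

The adversary uses $n$ blocks of length $m$. In block $i$, at node $\nu=\nu_i$, it plays $\frac12(\tau^{n-i}c_\nu,-\zeta_t\ell_\nu)$ with independent signs $\zeta_t$. It then moves to the child given by the sign of $Z_i=\sum_{t\in\text{block }i}\zeta_t$. The deviation $(x,y)\mapsto(x_\nu,y)$, evaluated at the end of block $i$, shows that
\[
\tfrac12\tau^{n-i}\sum_{t\in\text{block }i}\inp{c_\nu,x_t-x_\nu}\le O(\sqrt T)+T\tau^{n-i+1}.
\]
So the block average of $\inp{c_\nu,x_t-x_\nu}$ is $o(1)$, uniformly over the signs. By compactness, so is the block average of $\|x_t-x_\nu\|_2^2$. Orthogonality of martingale increments gives
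\[
\E\Big\|\sum_i\sum_{t\in\text{block }i}\zeta_t\,\ell_{\nu_i}(x_t-x_{\nu_i})^\top\Big\|_F^2=o(T).
\]
The set $\End(\cP)$ is bounded, and the learner's loss in the second factor has mean zero. Thus the expected regret against the maps $(x,y)\mapsto(x,\phi(x))$ is at least
\[
\frac12\,\E\max_\phi\sum_iZ_i\inp{\ell_{\nu_i},\phi(x_{\nu_i})}-o(\sqrt T)\ge\frac14\sqrt{\frac m2}\,\mathfrak R_n-o(\sqrt T).
\]
Here we applied Jensen's inequality to the magnitudes $|Z_i|$, which are independent of the signs of the $Z_i$ and have mean at least $\sqrt{m/2}$. Hence $\sigma(\cP\times\cP)\ge\Dev_n(\cP)/(8\sqrt{2n})$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toll}]
Let $\Psi=\sum_{i\ne j}\theta_ir_{ij}$. For fixed $X$, the function $g(\theta)=\theta e^{X/\theta}$ has derivative $r(1-\log r)\le\Gamma r+e^{-\Gamma}$, where $r=g(\theta)/\theta$. Integrating gives, for $\theta'\ge\theta$,
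\begin{equation}\label{eq:heat}
g(\theta')\le(\theta'/\theta)^\Gamma\big(g(\theta)+e^{-\Gamma}(\theta'-\theta)\big).
\end{equation}
We claim that each update increases $\Psi$ by at most $\frac32Ne^{-\Gamma}$ times the increase in $\sum_i\theta_i$. This allowance covers the last term of \eqref{eq:heat}, which we omit in the next two paragraphs.

In the inner loop, the terms of row $k$ increase by at most $\frac12\theta_k\sum_jr_{kj}$. Since $\lambda_i\le\lambda_k$, the terms of column $k$ decrease by
\[
\sum_{i\ne k}\theta_ir_{ik}(1-e^{-\lambda_i/\lambda_k})\ge\frac1{2\lambda_k}\sum_{i\ne k}w_ir_{ik}=\frac12\theta_k\sum_{j\ne k}r_{kj},
\]
where the equality is stationarity.

After a loss is observed, the term $(i,j)$ is multiplied by at most $e^y$, where $y=\lambda_i(\ell_{t,i}-\ell_{t,j}-5\lambda_j+\lambda_i)$. All $\lambda_j$ are at most $1/5$, so $|y|\le2\lambda_i\le1$. With $u_i=\ell_{t,i}+5\lambda_i$, we get $e^y\le1+y+y^2\le1+\lambda_i(u_i-u_j)$. The total increase is at most $\sum_{i\ne j}w_ir_{ij}(u_i-u_j)$, which is zero by stationarity. This proves the claim.

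An inner step starts with $\theta_k<5$ and ends with $\theta_k<6$. An observed loss increases $\theta_i^2$ by at most $\theta_i^2\lambda_i^2\le1$. Hence $\theta_i\le7\sqrt T$ at all times. Since $X\le\theta e^{X/\theta}$, the claim gives
\begin{equation}\label{eq:potential}
\sum_{i\ne j}\max\{X_{ij},0\}\le\Psi\le e^{-\Gamma}\sqrt T\,(N^2+\tfrac{21}2N^2)\le\sqrt T.
\end{equation}
Let $n_j$ count the inner steps with $k=j$, and let $\lambda_{t,j}$ be the value of $\lambda_j$ when $w_t$ is played. The logarithm of $\theta_j$ grows by at most $\Gamma+\log7\le2\Gamma$ in total. Thus $\sum_t\lambda_{t,j}^2+n_j\log(3/2)\le2\Gamma^2$, and in particular $n_j\le5\Gamma^2$.

Fix $Q$. Let $\kappa_j=\max_{i\ne j}Q_{ij}$ and $f_{t,j}=\sum_{i\ne j}w_{t,i}Q_{ij}\le\kappa_j$. The regret equals $\sum_{i\ne j}Q_{ij}X_{ij}$ plus the $Q$-weighted tolls, and the first part is at most $\sqrt T$ by \eqref{eq:potential}. An inner step with $k=j$ contributes a toll of at most $5\kappa_j$, for a total of at most $25\Gamma^2\capa(Q)$. By Cauchy--Schwarz, the other tolls are
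\[
5\sum_j\sum_t\lambda_{t,j}f_{t,j}\le5\sqrt2\,\Gamma\sum_j\Big(\kappa_j\sum_tf_{t,j}\Big)^{1/2}\le8\Gamma\sqrt{\capa(Q)\,T}.
\]
This proves the bound when $\Gamma^2\capa(Q)\le T$. Otherwise the bound exceeds $T$ and is trivial.
\end{proof}

For the remaining proofs, let $n=2d$, $\mu=\sqrt{6\log d/d}$, and $R=\lceil4\mu^2n\rceil=\Theta(\log d)$. Set
\[
V=[\,I\ \ U\,],\qquad Z=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.
\]
Then $V^\top V=I+Z$, $ZV^\top=V^\top$, and $\|Z\|=1$. For $H\subseteq[n]$, let $\Pi$ be the coordinate projection onto $H$. With probability $1-o(1)$,
\begin{equation}\label{eq:incoherent}
\max_{i,j}|Z_{ij}|\le\mu,\qquad\text{and}\qquad\|\Pi Z\Pi\|\le\tfrac12\ \text{ whenever }|H|\le n/R.
\end{equation}
Both statements follow from $\Pr[|x^\top Uy|>t]\le2e^{-dt^2/2}$ for unit vectors $x,y$. For the second, take $t=1/4$ and a union bound over $1/4$-nets of the unit vectors on each support of size at most $n/R$. These nets have total size $e^{o(d)}$.

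\begin{lemma}\label{lem:lift}
With probability $1-o(1)$, every $Q\in\R^{n\times n}$ whose rows have $\ell_1$ norm at most $1$ and which satisfies $(Z-I)Q(I+Z)=0$ has $\capa(Q)=O(\sqrt d\log d)$.
\end{lemma}

\begin{proof}
Let $\vartheta(x)=1/(1+\max\{x,-1/2\})$. For $H\subseteq[n]$, define
\[
S=Z-Z\Pi\,\vartheta(\Pi Z\Pi)\,\Pi Z.
\]
The function $\vartheta$ is bounded by $2$ and is $4$-Lipschitz. It is therefore also $4$-Lipschitz on symmetric matrices in the Frobenius norm. Hence $\|S\|\le3$, and $S$ is a $9$-Lipschitz function of $Z$ in that norm.

\emph{A uniform estimate.} Let $A$ have exactly one nonzero entry in each column, equal to $\pm1$ and off the diagonal. Let $B$ have rows of $\ell_1$ norm at most $1$ and columns of $\ell_1$ norm at most $R$. We claim that with probability $1-o(1)$, for all such $A$ and $B$ and all $H$,
\begin{equation}\label{eq:F}
F:=\inp{A,(Z-I)BS}+\sum_{i,j}A_{ij}B_{ij}S_{jj}\le O(\sqrt d\log d).
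\end{equation}
The expression is linear in $B$. By integrality of the bipartite $b$-matching polytope, we may assume that $B$ has entries in $\{0,\pm1\}$. This leaves at most $(2n)^n(2n+1)^n2^n=e^{O(d\log d)}$ triples $(A,B,H)$. Fix one of them.

To bound $\E F$, let $D=\mathrm{diag}(D_1,\dots,D_n)$ be a uniform sign matrix of determinant $1$. Its diagonal entries are $4$-wise independent. Replacing $Z$ by $DZD$ preserves its distribution and replaces $S$ by $DSD$. Averaged over $D$, the term $-\inp{A,BS}$ cancels the sum in \eqref{eq:F}. What remains is
\[
\sum_{i,j,k,l}A_{ij}Z_{ik}B_{kl}S_{lj}\,\E[D_iD_kD_lD_j].
\]
Both $A$ and $Z$ have zero diagonal, so only the pairing $l=i$, $k=j$ contributes. Thus $\E F\le3\sum_{i,j}|A_{ij}|\,\E|Z_{ij}|\le3n/\sqrt d$.

Since $\|A\|_F=\sqrt n$ and $\|B\|\le\sqrt R$, the function $F$ is $L$-Lipschitz in $U$ for the Frobenius norm, with $L=O(\sqrt{nR})$. Concentration on $SO(d)$~\citep[Theorem~5.17]{Meckes} gives
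\[
\Pr[F\ge\E F+t]\le e^{-(d-2)t^2/(24L^2)}=e^{-\Omega(t^2/R)}.
\]
A union bound, with $t$ a large multiple of $\sqrt{Rd\log d}$, proves \eqref{eq:F}.

\emph{Removing the heavy columns.} Assume \eqref{eq:incoherent} and \eqref{eq:F}, and let $Q$ be as in the statement. Let $H$ be the set of columns of $Q$ with $\ell_1$ norm above $R$. Then $|H|\le n/R$, and $B=Q(I-\Pi)$ is admissible in \eqref{eq:F}.

The matrix $Y=(Z-I)Q$ satisfies $Y=-YZ$. Multiplying on the right by $\Pi$ gives
\[
Y\Pi(I+\Pi Z\Pi)=-Y(I-\Pi)Z\Pi.
\]
By \eqref{eq:incoherent}, $(I+\Pi Z\Pi)^{-1}=\vartheta(\Pi Z\Pi)$. Solving for $Y\Pi$ and substituting into $Y=-YZ$ gives $Y=-Y(I-\Pi)S$. Equivalently,
\[
Q=ZQ+(Z-I)BS.
\]
Choose $A$ with $\inp{A,Q}=\capa(Q)$. Then $\inp{A,ZQ}\le\mu\sum_{i,j}|Q_{ij}|\le\mu n$. Also, $|S_{jj}|\le2\|\Pi Ze_j\|_2^2\le2\mu^2n/R\le1/2$. Consequently,
\[
\capa(Q)=\inp{A,ZQ}+F-\sum_{i,j}A_{ij}B_{ij}S_{jj}\le\mu n+O(\sqrt d\log d)+\tfrac12\capa(Q).\qedhere
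\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capacity}]
Assume \eqref{eq:incoherent} and the conclusion of Lemma~\ref{lem:lift}. Write $\phi(p)=Mp+\phi(0)$ and $\phi(\pm v_i)=\sum_jQ^\pm_{ij}v_j$, where the rows of $Q^\pm$ have $\ell_1$ norm at most $1$.

The matrix $Q=(Q^+-Q^-)/2$ satisfies $QV^\top=V^\top M^\top$. Hence $(Z-I)Q(I+Z)=(Z-I)V^\top M^\top V=0$, and Lemma~\ref{lem:lift} applies to it. Every row $W_i$ of $W=(Q^++Q^-)/2$ represents the same point $\phi(0)$. So $(W_i-W_1)(I+Z)=0$, which gives $|W_{ij}-W_{1j}|\le2\mu$ and $\capa(W)\le1+2\mu n$. Since $Q^\pm=W\pm Q$, both matrices have capacity $O(\sqrt d\log d)$.

We now define $K$. From $\epsilon v_i$, where $\epsilon=\pm1$, stay with probability $(1+\epsilon Q^\epsilon_{ii})/2$. For each $j\ne i$, move to $\mathrm{sign}(Q^\epsilon_{ij})v_j$ with probability $|Q^\epsilon_{ij}|/2$. Send the remaining mass to $0$. From $0$, use any distribution with mean $\phi(0)/2$. The means are as required, and $\capa(K)\le\capa(Q^+)+\capa(Q^-)+2$.
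\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Run Algorithm~\ref{alg:toll} on $\mathcal X$ with the losses $(1+\inp{\ell_t,x})/2$, and play $p_t=\sum_xw_{t,x}x$. The regret against $\phi$ is four times the algorithm's regret against the matrix $K$ of Lemma~\ref{lem:capacity}. Theorem~\ref{thm:toll} gives the upper bound.

For the lower bound on $\Swap_T$, let $k$ be the largest power of two with $2k-1\le1/\mu$. By \eqref{eq:incoherent}, the projection onto the first $2k-1$ coordinates maps $\cP_U$ into $B_1$. So $e_1,\dots,e_{2k-1}$ are distinguishable. Apply Lemma~\ref{lem:lower} with $m=\lfloor T/k\rfloor$ and $\xi_s(p)=\epsilon_sp_1$ for independent signs $\epsilon_s$. It gives regret $\Omega(\sqrt{kT}/\log^2k)$, where $k=\Theta(\sqrt{d/\log d})$.

For $\Dev_T$, choose an orthonormal basis $y_1,\dots,y_d$ with $|\inp{y_i,v_j}|\le\mu$ for all $i,j$. A random basis has this property with positive probability. Then $\pm y_i/\mu\in\cL(\cP_U)$. Since $\cP_U\subseteq B_2\subseteq\sqrt d\,\cP_U$, the map $d^{-1/2}\sum_i\epsilon_iy_ie_i^\top$ is an endomorphism for every $\epsilon\in\{\pm1\}^d$.

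For each $i$, the adversary spends $m=\lfloor T/d\rfloor$ rounds with $x_t=e_i$ and $\ell_t=\pm y_i/\mu$, using independent signs. Any remaining losses are zero. The learner's expected loss is zero. By Khintchine's inequality, the best $\epsilon$ in hindsight has expected loss at most
\[
-\frac{d\sqrt{m/2}}{\mu\sqrt d}=-\Omega\big(\sqrt{dT/\log d}\big).\qedhere
\]
\end{proof}

\end{document}
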